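# A Short Regret Analysis for Copeland Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Zoghi, Karnin, Whiteson and de Rijke (2015) gives a regret bound of the form $\mathcal O(K^2+K\log T)$ for **Copeland Confidence Bound (CCB)**. We give a short, self-contained analysis that rests on one observation: CCB's shortlists become final after two rounds in which it has nothing left to check. We also show that the theorem cannot be proved as printed. It omits a factor $4\alpha$, and its dependence on the gaps fails already for three arms. We therefore prove two corrected forms. The first is for CCB, with one bookkeeping step amended, and uses the gaps of the shortlisted arms. The second has the gap dependence originally claimed, and is for a variant that chooses opponents differently. Both hold for all horizons simultaneously and have no $\sqrt{\ln T}$ term.

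## 1 Introduction

In the *dueling bandit problem* [2], a learner picks two arms in each round and sees only which one is preferred. Preferences can be cyclic, so no arm need beat all the others. Some arm always beats the largest number of others, and it is called a *Copeland winner*.

Resolving every pair of arms costs $\mathcal O(K^2\log T)$ regret. Zoghi et al. [1] designed CCB to make the coefficient of $\log T$ linear in $K$. For each inferior arm, it keeps a shortlist of opponents that suffices to rule that arm out. Most of their analysis goes into showing that the shortlists settle. It uses separate waiting-time estimates for refuting false entries and for eliminating inferior arms, with a case distinction on the algorithm's state.

We replace this by a single argument. Call a round *calm* if no comparison that CCB could select is unresolved. A round that is not calm has a fair chance of using up one of a logarithmic number of informative comparisons, so calm rounds come early. The first calm round makes the shortlists correct, and the second makes them complete.

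Our contributions are the following:

1. We give a short proof of an $\mathcal O(K^2+K\log T)$ bound for CCB (Theorem 8). It uses only the inequalities of Hoeffding and Ville.
2. We show that the printed statement, [1, Theorem 11], is false even up to constant factors (Proposition 3). CCB can commit forever to an opponent that wins only narrowly.
3. We recover the claimed gap dependence by changing how opponents are chosen (Theorem 10).

Both theorems restore the missing factor $4\alpha$. In view of item 2, each must also depart from the printed statement in some other way. Theorem 8 changes the gaps, and it lets CCB rebuild an emptied shortlist; Remark 9 gives the bound without that amendment. Theorem 10 keeps the gaps, changes the algorithm, and loses an absolute constant factor in the additive term. We do not treat SCB, the second algorithm of [1].

## 2 Problem Setting

There are $K\ge2$ arms $a_1,\dots,a_K$. A duel between $a_i$ and $a_j$ is won by $a_i$ with probability $p_{ij}=1-p_{ji}$, independently of the past. We regard the outcomes of each pair as drawn in advance, and write $\hat p_{ij}(N)$ for the fraction of the first $N$ that $a_i$ wins.

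Arm $a_i$ *beats* $a_j$ if $p_{ij}>\frac12$, and $\mathrm{Cpld}(a_i)$ is the number of arms it beats. The maximizers $a_1,\dots,a_C$ of this score are the *winners*. As in [1], we assume throughout:

**A.** $p_{ij}\ne\frac12$ whenever $i\ne j$.

Each winner is then beaten by the same number $L_C$ of arms, and each non-winner by at least $L_C+1$.

**Definition 1.** Comparing $a_i$ and $a_j$ costs $\big(2\,\mathrm{Cpld}(a_1)-\mathrm{Cpld}(a_i)-\mathrm{Cpld}(a_j)\big)/(K-1)$. The *regret* $R_T$ is the total cost of the first $T$ rounds, and $Q_T$ is the number of those rounds that involve a non-winner.

Like the proof in [1], ours bounds $Q_T$. That proof charges at most $1$ per round, which is right if the cost is averaged over the two arms. With the normalization above, $R_T\le2Q_T$.

## 3 Related Work

CCB extends RUCB [3], which requires an arm that beats all others. Earlier methods without this requirement, such as SAVAGE [4], have bounds of the form $\mathcal O(K^2\log T)$. See [7] for a survey. We know of no analysis of CCB other than that of its authors.

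Later bounds concern other algorithms. The refined bound for Double Thompson Sampling [5] needs an extra separation assumption and has a $K^2\log\log T$ term. CW-RMED [6] is asymptotically optimal under uniqueness assumptions, with an $o(\log T)$ remainder. Both results are in expectation.

Several of our ingredients are borrowed. Proposition 4(a) and (b) are the standard confidence-bound estimates, essentially as in [3]. Part (c), and the idea of charging a non-winner's rounds to its shortlist, come from [1, Appendix G]. Calm rounds strengthen the self-comparison rounds of [1, Corollary 18]. All of these are proved here.

Our variant finds strong opponents at low confidence and confirms them at high confidence. This is Karnin's explore-then-verify principle [8]; see [9] for recent work on the trade-off between the two costs. Races go back to [10], and exploring an arm's opponents on that arm's own clock resembles the back-substitution argument of [5].

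## 4 Method

Fix $\alpha>\frac12$. In round $t$, let $N_{ij}$ be the number of earlier duels between $a_i$ and $a_j$. Let $[l_{ij},u_{ij}]$ be the interval with center $\hat p_{ij}(N_{ij})$ and radius $\sqrt{\alpha\ln t/N_{ij}}$. It is the whole line if $N_{ij}=0$, and $l_{ii}=u_{ii}=\frac12$. The optimistic and pessimistic scores are
$$\overline{\mathrm{Cpld}}(a_i)=\#\{k\ne i:u_{ik}\ge\tfrac12\},\qquad \underline{\mathrm{Cpld}}(a_i)=\#\{k\ne i:l_{ik}\ge\tfrac12\}.$$
The arms of maximal optimistic score are the *candidates*. A pair of distinct arms is *open* if its interval contains $\frac12$, and *closed* otherwise. Each arm of an open pair is an *open opponent* of the other.

Both algorithms below choose a *leader* $a_c$ and an opponent $a_d$, and both obey the following rule.

$(\star)$ *Each round either compares an open pair, or compares a candidate that has no open opponent with itself.*

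### 4.1 Copeland Confidence Bound (CCB)

CCB maintains a *pool* $\mathcal B$, initially all arms, a *shortlist* $\mathcal B^i$ for each arm, initially empty, and a number $\overline L$, initially $K$. A *reset* restores these initial values. The pair $(i,j)$ is *listed* if $a_j\in\mathcal B^i$. We keep the line numbers of [1].

> **Algorithm 1: one round of CCB, after computing the candidates**
>
> **9A.** If a listed pair $(i,j)$ has $l_{ij}>\frac12$, reset.
>
> **9B.** For each arm $a_i$ with $\overline{\mathrm{Cpld}}(a_i)<\max_j\underline{\mathrm{Cpld}}(a_j)$, remove $a_i$ from the pool and, unless $|\mathcal B^i|=\overline L+1$, set $\mathcal B^i\gets\{a_k:u_{ik}<\frac12\}$. If the pool is empty, reset.
>
> **9C.** For each candidate $a_i$ whose two scores agree, add $a_i$ to the pool, empty $\mathcal B^i$, and set $\overline L\gets K-1-\overline{\mathrm{Cpld}}(a_i)$. Then empty every shortlist with fewer than $\overline L+1$ arms, and trim every longer one at random to that size. If there is no such candidate, this line does nothing.
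>
> **10.** If some listed pair is open, then with probability $\frac14$ draw $(c,d)$ uniformly from these pairs and go to Line 14.
>
> **11–12.** If the pool contains a candidate, then with probability $\frac23$ draw $a_c$ uniformly from the candidates in the pool. In all other cases, draw it uniformly from all candidates.
>
> **13.** Toss a fair coin to search either $\mathcal B^c$ or all arms. Among the searched arms with $l_{jc}\le\frac12$, let $a_d$ maximize $u_{jc}$, never breaking a tie in favor of $a_c$.
>
> **14.** Compare $a_c$ and $a_d$.

This differs from the printed pseudocode in two places. First, [1] leaves Line 13 undefined when $\mathcal B^c$ offers no eligible arm; we then search all arms. Second, the printed Line 9B ranges only over the pool. A shortlist emptied after its owner has left the pool is then not rebuilt without a reset, although [1, Lemma 7] needs it to be full. We let Line 9B range over all arms.

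To check $(\star)$, note that after Line 9,
$$l_{ij}\le\tfrac12\quad\text{for every listed pair }(i,j),\tag{1}$$
because the pair either survived Line 9A or was just inserted by Line 9B. An opponent found in $\mathcal B^c$ also has $u_{cd}=1-l_{dc}\ge\frac12$, so it is open. An opponent found among all arms has $l_{dc}\le\frac12=u_{cc}\le u_{dc}$, so it is open or equal to $a_c$. By the tie rule, it equals $a_c$ only if $a_c$ has no open opponent.

### 4.2 Racing CCB

The variant has no pool, shortlists or resets. It prefers the opponents that showed they beat the leader in the fewest duels.

> **Algorithm 2: one round of Racing CCB, after computing the candidates**
>
> **1.** Pick any candidate $a_c$. If it has no open opponent, compare it with itself and end the round.
>
> **2.** Increment a counter $n_c$, initially $0$. Let $x$ be the largest power of two with $x\le n_c$, and set $\ell=\alpha\ln(Kx)$.
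>
> **3.** For $j\ne c$, let $\nu_j$ be the least $N\ge1$ with $|\hat p_{jc}(N)-\frac12|\ge18\sqrt{\ell/N}$. Say that $a_j$ *wins its race* if $\hat p_{jc}(\nu_j)>\frac12$. If $N_{cj}<\nu_j$, the *rank* of $a_j$ is $N_{cj}$. Otherwise its rank is $\nu_j$ if it wins its race, and $\infty$ if not.
>
> **4.** Compare $a_c$ with its open opponent of least rank, breaking ties by least index.

The ranks depend only on duels already observed, and $(\star)$ holds by construction.

## 5 Theoretical Results

Fix $\delta\in(0,1)$. We first recall the statement in [1].

**Definition 2.**

1. $\Delta_{ij}=|p_{ij}-\frac12|$ and $H=\sum_{i<j}4\alpha/\Delta_{ij}^2$.
2. For $i>C$, $\Delta_i^*$ is the $(L_C+1)$-th largest $\Delta_{ij}$ among the arms $a_j$ that beat $a_i$. For $i\le C$, $\Delta_i^*=0$.
3. $\Delta_{ij}^*$ is $\Delta_i^*+\Delta_{ij}$ if $a_i$ beats $a_j$, and $\max\{\Delta_i^*,\Delta_{ij}\}$ otherwise.
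4. $\Delta=\min\{\min_{i\le C<j}\Delta_{ij},\ \min_{i>C}\Delta_i^*\}$.
5. $C(\delta)=\Big(\frac{(4\alpha-1)K^2}{(2\alpha-1)\delta}\Big)^{1/(2\alpha-1)}$ and $t_0=C(\delta/3)$.

Theorem 11 of [1] asserts that, with probability $1-\delta$,
$$R_T\le A^{(1)}_\delta+A^{(2)}_\delta\sqrt{\ln T}+A^{(3)}\ln T,\tag{2}$$
where
$$A^{(3)}=\sum_{i\le C<j}\frac1{\Delta_{ij}^2}+2\sum_{i>C}\frac{L_C+1}{(\Delta_i^*)^2}\le\frac{2K(C+L_C+1)}{\Delta^2}.$$
The constants $A^{(1)}_\delta$ and $A^{(2)}_\delta$ do not depend on $T$ and are recalled in Appendix G.

A factor $4\alpha$ appears in [1, Proposition 4] but not in $A^{(3)}$, and some such factor is needed. With two arms and $p_{12}=1$, the pair is compared exactly when $N_{12}\le4\alpha\ln t$. Hence $R_T\sim4\alpha\ln T$, whereas $A^{(3)}=12$.

The gaps pose a more serious problem. They are derived in [1] from the search over all arms, and that derivation does not cover opponents taken from a shortlist.

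**Proposition 3.** *Let $K=3$, $p_{12}=p_{13}=\frac34$ and $p_{23}=\frac12+\epsilon$ with $0<\epsilon<\frac14$, so that $\Delta=\frac14$ and $A^{(3)}=96$. For every $\alpha>\frac12$ and either version of Line 9B, CCB satisfies $\liminf_{T\to\infty}R_T/\ln T\ge\alpha/\epsilon^2$ with positive probability.*

The proof is in Appendix F. Taking $\epsilon$ small, then $\delta$ small, then $T$ large refutes (2), even with an extra factor depending on $\alpha$ and $K$.

Both positive results start from the following facts, proved in Appendix B.

**Proposition 4.** *There is an event $G$ of probability at least $1-\delta/3$ on which the following hold.*

*(a) For all $i\ne j$ and $N\ge1$, we have $|\hat p_{ij}(N)-p_{ij}|\le\sqrt{\alpha\ln(\max\{N,t_0\})/N}$. Hence, in every round $t>t_0$, we have $p_{ij}\in[l_{ij},u_{ij}]$ and $\underline{\mathrm{Cpld}}\le\mathrm{Cpld}\le\overline{\mathrm{Cpld}}$.*

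*(b) Apart from its first duel, a pair is compared while open in at most $4\alpha\ln T/\Delta_{ij}^2$ rounds of $(t_0,T]$. There are at most $H\ln2$ first duels in total.*

*(c) In a round $t>t_0$, any $L_C+1$ arms that beat a candidate include an open opponent of it.*

By $(\star)$ and (c), on $G$ only winners are compared with themselves after $t_0$.

### 5.1 Copeland Confidence Bound

**Definition 5.** The following terms refer to the state after Line 9.

1. A round is *calm* if no candidate has an open opponent and no listed pair is open.
2. A round is a *hit* if $a_d\in\mathcal B^c$. It is a *miss* if $\mathcal B^c$ contains an open opponent of $a_c$ but $a_d\notin\mathcal B^c$.

We also let $\tau$ be the least positive integer with $\tau\ge t_0+2+6K\big(H\ln(2\tau)+\ln\frac3\delta\big)$.

The theorem follows from two lemmas, proved in Appendices C and D. The first is deterministic. The second concerns only CCB's own coin tosses.

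**Lemma 6.** *On $G$, the shortlists never change after the second calm round later than $t_0$. At that point each winner's shortlist is empty, and each non-winner's consists of $L_C+1$ arms that beat it.*

**Lemma 7.** *Each of the following holds, for all $T$ simultaneously, with probability at least $1-\delta/3$.*

*(a) In $(t_0,T]$, $\#\{\text{rounds that are not calm}\}\le6K\big(\#\{\text{rounds with }c\ne d\}+\ln\frac3\delta\big)$.*

*(b) In $(\tau,T]$, $\#\{\text{misses}\}\le\#\{\text{hits}\}+2\ln\frac3\delta$.*

**Theorem 8.** *With probability at least $1-\delta$, every non-winner $a_i$ has a fixed shortlist $S_i$ from round $\tau$ on, consisting of $L_C+1$ arms that beat it, and for all $T\ge1$ CCB satisfies*
$$Q_T\le t_0+H\ln(2\tau)+2\ln\frac3\delta+4\alpha\Bigg(\sum_{i\le C<j}\frac1{\Delta_{ij}^2}+2\sum_{i>C}\sum_{a_j\in S_i}\frac1{\Delta_{ij}^2}\Bigg)\ln T.\tag{3}$$

*Proof.* Work on the intersection of $G$ with the two events of Lemma 7. By $(\star)$ and Proposition 4(b), at most $H\ln(2T)$ rounds of $(t_0,T]$ have $c\ne d$. Lemma 7(a) gives
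$$\#\{\text{rounds of }(t_0,T]\text{ that are not calm}\}\le6K\big(H\ln(2T)+\ln\tfrac3\delta\big).\tag{4}$$
So $(t_0,\tau]$ contains two calm rounds, and Lemma 6 provides the sets $S_i$.

The rounds up to $t_0$, all first duels, and the remaining rounds up to $\tau$ together contribute at most $t_0+H\ln2+H\ln\tau$ to $Q_T$. We split the other rounds according to the leader.

- *A winner leads.* Such a round counts only if the opponent is a non-winner. Proposition 4(b) bounds these rounds by the first sum in (3), multiplied by $4\alpha\ln T$.
- *A non-winner leads.* Either Line 10 produced a hit, or the leader is a candidate and $S_c$ contains an open opponent by Proposition 4(c). So the round is a hit or a miss, and by Lemma 7(b) there are at most $2\,\#\{\text{hits in }(\tau,T]\}+2\ln\frac3\delta$ such rounds. A hit is never a first duel, since a pair is closed when it becomes listed. Proposition 4(b) therefore bounds the hits by $\sum_{i>C}\sum_{a_j\in S_i}4\alpha\ln T/\Delta_{ij}^2$. ∎

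The bracket in (3) is at most $2K(C+L_C+1)/\Delta_0^2$, where $\Delta_0$ is the least gap of a pair containing a non-winner. It is at most $A^{(3)}$ whenever each $S_i$ consists of the strongest opponents of $a_i$. The terms before it are no larger than those of (2), when the latter are read with $\Delta_{ij}$ in place of $\Delta_{ij}^*$ (Appendix G).

**Remark 9.** Suppose Line 9B ranges only over the pool, as printed. Then Lemma 6 still holds, except that a non-winner's final shortlist may be empty (Appendix C). Bounding the rounds led by such an arm directly by Proposition 4(b) shows that (3) remains valid, with $S_i$ taken to be all the other arms for each such $a_i$.

### 5.2 Racing CCB

For $i>C$, put $W_i=\sum_{j\ne i}400\alpha/\max\{\Delta_i^*,\Delta_{ij}\}^2$, which is at most $400\alpha K/\Delta^2$.

**Theorem 10.** *With probability at least $1-\delta$, for all $T\ge1$ Racing CCB satisfies*
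$$Q_T\le11t_0+K^2+5\sum_{i>C}W_i\ln(5KW_i)+4\alpha A^{(3)}\ln T.$$

The terms that do not depend on $T$ add up to at most an absolute constant times $A^{(1)}_\delta$ (Appendix G).

For a power of two $x$, *epoch $x$* of $a_i$ consists of the $x$ rounds in which $n_i$ is raised to a value in $[x,2x)$. The next lemma is proved in Appendix E.

**Lemma 11.** *Let $i>C$, and let $b_i$ be the number of rounds up to $t_0$ that $a_i$ leads. On $G$, if $a_i$ completes epoch $x$ by round $T$, then*
$$x\le\frac{t_0}K+b_i+W_i\ln(Kx)+M_i,\qquad\text{where }M_i=\frac{25}{16}\cdot\frac{\alpha(L_C+1)\ln T}{(\Delta_i^*)^2}.$$

*Proof of Theorem 10.* Work on $G$, and take the counters $n_i$ after round $T$. By $(\star)$ and Proposition 4,
$$Q_T\le t_0+\sum_{i\le C<j}\Big(1+\frac{4\alpha\ln T}{\Delta_{ij}^2}\Big)+\sum_{i>C}n_i.$$
If $n_i\ge1$, let $x$ be the last epoch that $a_i$ completed, so that $n_i<4x$. Applying $\ln y\le y$ to $y=x/(5W_i)$ gives $W_i\ln(Kx)\le W_i\ln(5KW_i)+x/5$. Lemma 11 then yields
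$$n_i<4x\le5\big(t_0/K+b_i+W_i\ln(5KW_i)+M_i\big).$$
Sum over $i>C$, using $\sum_ib_i\le t_0$ and $5\cdot\frac{25}{16}<8$. ∎

For $\alpha>1$, integrating over $\delta\in(0,1)$ turns either theorem into a bound in expectation (using $\Delta_0$ in Theorem 8). For Racing CCB with fixed $\alpha>1$, this gives
$$\mathbb E R_T=\mathcal O\Big(\frac{K^2\ln(K/\Delta)+K(C+L_C)\ln T}{\Delta^2}\Big).$$

## 6 Conclusion

CCB can be analyzed without following its resets and eliminations, because two calm rounds settle its shortlists from any state. The analysis also shows what CCB does not guarantee: a shortlisted arm beats its owner, but possibly by very little. Choosing opponents by a race removes this defect. We have not tuned the constants of Racing CCB or tested it experimentally.

## References

[1] M. Zoghi, Z. Karnin, S. Whiteson and M. de Rijke. Copeland dueling bandits. *NIPS*, 2015. Numbering follows arXiv:1506.00312.

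[2] Y. Yue, J. Broder, R. Kleinberg and T. Joachims. The $K$-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

[3] M. Zoghi, S. Whiteson, R. Munos and M. de Rijke. Relative upper confidence bound for the $K$-armed dueling bandit problem. *ICML*, 2014.

[4] T. Urvoy, F. Clérot, R. Féraud and S. Naamane. Generic exploration and $K$-armed voting bandits. *ICML*, 2013.

[5] H. Wu and X. Liu. Double Thompson sampling for dueling bandits. *NIPS*, 2016.

[6] J. Komiyama, J. Honda and H. Nakagawa. Copeland dueling bandit problem: regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016.

[7] V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul and E. Hüllermeier. Preference-based online learning with dueling bandits: a survey. *JMLR*, 2021.

[8] Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.

[9] E. M. Saad, V. Thuot and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.

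[10] O. Maron and A. Moore. Hoeffding races: accelerating model selection search for classification and function approximation. *NIPS*, 1993.

[11] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[12] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

# Appendix

## A Background Material

**Hoeffding's inequality** [11]. The mean $\hat p$ of $N$ independent Bernoulli($p$) variables satisfies $P(|\hat p-p|>r)\le2e^{-2Nr^2}$ for $r>0$.

**Ville's inequality** [12]. A nonnegative supermartingale that starts at $1$ ever reaches a level $\lambda>0$ with probability at most $1/\lambda$.

## B Proof of Proposition 4

(a) Let $G$ be the event that the stated inequality holds for all pairs and all $N$. By Hoeffding's inequality, it fails with probability at most
$$K^2\sum_{N\ge1}\max\{N,t_0\}^{-2\alpha}\le K^2\int_0^\infty\max\{y,t_0\}^{-2\alpha}\,dy=\frac{2\alpha K^2\,t_0^{1-2\alpha}}{2\alpha-1}\le\frac\delta3.$$
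In a round $t>t_0$ we have $\max\{N_{ij},t_0\}\le t$, so $p_{ij}\in[l_{ij},u_{ij}]$. With Assumption A, this gives the inequalities between the scores.

(b) The interval of an open pair contains both $p_{ij}$ and $\frac12$. Its length is thus at least $\Delta_{ij}$, so $N_{ij}\le4\alpha\ln T/\Delta_{ij}^2$. Every duel increases $N_{ij}$, and only the first has $N_{ij}=0$. Finally, $\binom K2\le H\ln2$ because each term of $H$ exceeds $8$.

(c) A candidate $a_i$ has $\overline{\mathrm{Cpld}}(a_i)\ge\overline{\mathrm{Cpld}}(a_1)\ge K-1-L_C$. So at most $L_C$ arms $a_k$ have $u_{ik}<\frac12$, and one of the given arms satisfies $l_{ik}\le p_{ik}<\frac12\le u_{ik}$. ∎

## C Proof of Lemma 6

In rounds later than $t_0$, Proposition 4(a) has three consequences.

- Line 9A can be triggered only by a listed arm that loses to the owner of the list.
- Line 9B never applies to a winner, and it lists only arms that beat the owner.
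- Line 9C applies only to winners and sets $\overline L=L_C$, since every candidate has optimistic score at least $K-1-L_C$.

Call the state *sound* if $\overline L=L_C$, every winner is in the pool with an empty shortlist, and every listed arm beats its owner. By these three facts, a sound state is never reset and stays sound. In a sound state, a shortlist of exactly $L_C+1$ arms is never changed.

In a calm round the two scores of every candidate agree, so Line 9C applies to every candidate, and all of them are winners. The largest optimistic score is therefore $K-1-L_C$, so conversely every winner is a candidate. Every listed pair $(i,j)$ is closed, and (1) gives $p_{ij}\le u_{ij}<\frac12$. Thus the first calm round leaves a sound state.

In the second calm round, a non-winner $a_i$ is not a candidate, so
$$\overline{\mathrm{Cpld}}(a_i)<K-1-L_C=\underline{\mathrm{Cpld}}(a_1).$$
Hence Line 9B applies to $a_i$, and at least $L_C+1$ arms have $u_{ik}<\frac12$. Line 9B leaves $|\mathcal B^i|\ge L_C+1$, and Line 9C trims the list to exactly $L_C+1$. ∎

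If Line 9B ranges only over the pool, only the last paragraph changes. The second calm round removes the remaining non-winners from the pool and leaves every shortlist with $0$ or $L_C+1$ arms. Line 9B never applies again, so the shortlists are final. This is the claim used in Remark 9.

## D Proof of Lemma 7

Probabilities and expectations within round $t$ are conditional on the history through Line 9 of that round.

(a) Let $X_t$ indicate that round $t$ is not calm, and let $Y_t$ indicate that $c\ne d$. Suppose $X_t=1$. If a listed pair is open, Line 10 gives $Y_t=1$ with probability $\frac14$. Otherwise some candidate has an open opponent. That candidate leads with probability at least $\frac1{3K}$, and then $Y_t=1$ by $(\star)$. In both cases,
$$\mathbb E\,2^{-Y_t}\le1-\tfrac1{6K}\le e^{-1/(6K)}.$$
Hence $\prod_{t_0<t\le T}e^{X_t/(6K)}2^{-Y_t}$ is a supermartingale. Apply Ville's inequality with $\lambda=3/\delta$, take logarithms, and use $\ln2<1$.

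(b) Let $Z_t$ be $1$ for a miss, $-1$ for a hit, and $0$ otherwise. Let $\rho$ be the probability of reaching Line 13 with a leader whose shortlist contains an open opponent. Then $P(\text{miss})\le\rho/2$. If $\rho>0$, Line 10 is active, so $\rho\le\frac34$ and
$$P(\text{hit})\ge\tfrac14+\tfrac\rho2\ge\tfrac53\cdot\tfrac\rho2.$$
Whether or not $\rho>0$, it follows that
$$\mathbb E\,(5/3)^{Z_t}=1+\tfrac23P(\text{miss})-\tfrac25P(\text{hit})\le1.$$
Apply Ville's inequality to $\prod_{\tau<t\le T}(5/3)^{Z_t}$ with $\lambda=3/\delta$, and use $\ln\frac53>\frac12$. ∎

## E Proof of Lemma 11

During the epoch, the level $\ell$, the numbers $\nu_j$ and the outcomes of the races are fixed. Put
$$s=Kx,\qquad m_j=\frac{400\,\ell}{\max\{\Delta_i^*,\Delta_{ij}\}^2},\qquad m=\max_{j\ne i}m_j=\frac{400\,\ell}{(\Delta_i^*)^2},$$
so that $\ell=\alpha\ln s$ and $\sum_{j\ne i}m_j=W_i\ln s$. The claim is immediate if $s\le t_0$ or $s\le m$, so assume $s>\max\{t_0,m\}$. Since $m>3$ and $(\ln y)/y$ decreases for $y\ge3$, Proposition 4(a) gives
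$$|\hat p_{ji}(N)-p_{ji}|\le\sqrt{\ell/\nu}\qquad\text{whenever }1\le\nu\le\min\{N,m\}.\tag{5}$$

*Short races are reliable.* If $\nu_j\le m$, then by (5) $a_j$ wins its race exactly when it beats $a_i$. In that case, applying (5) at $\nu_j$ and at $N$ gives
$$\hat p_{ji}(N)-\tfrac12\ge16\sqrt{\ell/\nu_j}\ge\tfrac45\Delta_i^*\qquad\text{for all }N\ge\nu_j.\tag{6}$$

*Large gaps give short races.* If $\Delta_{ij}\ge\Delta_i^*$, let $N=\lceil361\,\ell/\Delta_{ij}^2\rceil$. Then $N\le m_j-1$, because $39\,\ell/\Delta_{ij}^2>2$. Also $\Delta_{ij}\ge19\sqrt{\ell/N}$, so (5) gives $\nu_j\le N\le m_j-1$.

Order the arms that win their races by $\nu_j$, breaking ties by index, and let $S$ consist of the first $L_C+1$. By the last two paragraphs and the definition of $\Delta_i^*$, this set exists, and each $a_k\in S$ has $\nu_k\le m-1$ and beats $a_i$.

In any round of the epoch later than $t_0$, some $a_k\in S$ is open by Proposition 4(c), and its rank is at most $\nu_k$. The chosen opponent $a_d$ is therefore of one of two kinds.

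- *Its race is unfinished, and $N_{id}\le m-1$.* Then $N_{id}\le m_d-1$, since either $m_d=m$ or $\nu_d\le m_d-1$. This accounts for at most $\sum_dm_d=W_i\ln s$ rounds.
- *Its race is finished, and $a_d\in S$.* The pair is open, so (6) gives $1\le N_{id}\le\frac{25}{16}\alpha\ln T/(\Delta_i^*)^2$. This accounts for at most $M_i$ rounds.

At most $b_i$ rounds of the epoch occur up to $t_0$. ∎

## F Proof of Proposition 3

We exhibit a finite history that ends with $\mathcal B^3=\{a_2\}$, and then show that this state can persist. Since all $p_{ij}$ lie in $(0,1)$, we may prescribe finitely many outcomes, and any possible results of CCB's coin tosses, while keeping positive probability. In the prescribed history, Line 10 never fires, the leader is drawn from all candidates, and Line 13 searches all arms.

*Closing the narrow pair.* Consider the following run. Arm $a_3$ leads when $\{a_2,a_3\}$ is open, and $a_1$ leads otherwise. Arm $a_2$ wins every duel with $a_3$. In each pair containing $a_1$ the wins alternate, starting with $a_1$.

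The intervals of the two pairs containing $a_1$ have $\frac12$ in their interior, because $\frac1{2N}<\sqrt{\alpha\ln t/N}$ for $N\ge1$ and $t\ge2$. So the optimistic scores are $(2,2,\ge1)$ and the pessimistic scores are $(0,\le1,0)$. Line 9 does nothing, and the prescribed leaders are candidates.

In the first $n$ rounds, $a_3$ chooses $a_2$ only when $N_{23}\le4\alpha\ln n$. It chooses $a_1$ only when $u_{13}\ge u_{23}\ge1$, which forces $N_{13}=\mathcal O(\ln n)$. So $a_3$ leads $\mathcal O(\ln n)$ times. The first $n$ rounds therefore contain a block of $\Omega(n/\ln n)$ consecutive rounds in which $\{a_2,a_3\}$ is closed and not compared.

*Listing it.* Follow this run to the start of the block, and from there let $a_1$ lead and win every duel. The pair $\{a_2,a_3\}$ still stays closed throughout the block. A pair containing $a_1$ is closed once $a_1$ is more than $2\sqrt{\alpha n\ln n}$ wins ahead. So for large $n$, the first round $t_1$ with $\underline{\mathrm{Cpld}}(a_1)=2$ lies in the block.

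Line 9C has not applied before $t_1$, so until then $\overline L=3$. Line 9B applies to $a_3$ in round $t_1$ at the latest, and has done so only within the block. Thus $a_2\in\mathcal B^3$ under either version of that line. Line 9C now sets $\overline L=0$, and we let its trimming leave $\mathcal B^3=\{a_2\}$.

*Keeping it.* At this point the better arm of each pair is not behind in wins. With positive probability none of them ever falls behind, since the three margins are independent random walks with positive drift. In that case $l_{21},l_{31},l_{32}<\frac12$ forever. Then Line 9A is never triggered, $a_1$ never leaves the pool, and Line 9C applies only to $a_1$. Hence $\mathcal B^3=\{a_2\}$ forever, on an event of some probability $q>0$.

Intersect this event with the one on which (4) holds for $\delta=q/2$. The proof of (4) applies to both versions of Line 9B, and the intersection has probability at least $q/2$. On it, $(T/2,T]$ contains a calm round for every large $T$. In that round the listed pair $(3,2)$ is closed, so
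$$N_{23}>\frac{\alpha\ln(T/2)}{\big(\hat p_{23}(N_{23})-\frac12\big)^2}.$$
Thus $N_{23}\to\infty$, and the strong law of large numbers gives $\liminf N_{23}/\ln T\ge\alpha/\epsilon^2$. Each of these duels costs $\frac32$. ∎

## G Comparison of the Additive Terms

This section only compares our bounds with (2), and is not used in their proofs. Let $g_i=\sum_{j\ne i}4\alpha/(\Delta_{ij}^*)^2$. The constants in (2) are
$$A^{(1)}_\delta=C(\delta/4)+1+\sum_ig_i\ln T_*,\qquad A^{(2)}_\delta=\sum_{i>C}\frac{\sqrt{L_C+1}}{\Delta_i^*}\ln\frac{2K}\delta.$$
Here $T_*$ is the integer $T_{\delta/2}$ of [1, Definition 5], which by definition satisfies
$$T_*\ge C(\delta/4)+8K^2\ln\frac{12K^2}\delta+\Big(\sum_ig_i+4K\max_{i>C}g_i\Big)\ln T_*.$$
We may assume that a non-winner exists, since otherwise $Q_T=0$.

*Theorem 8.* Read these definitions with $\Delta_{ij}$ in place of $\Delta_{ij}^*$, so that $\sum_ig_i=2H$. Since $12KT_*\le T_*^2$, the integer $6KT_*$ satisfies the inequality defining $\tau$. Hence $2\tau\le T_*^2$, and $t_0+H\ln(2\tau)\le A^{(1)}_\delta$. Also $2\ln\frac3\delta\le A^{(2)}_\delta\sqrt{\ln T}$ for $T\ge3$.

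*Theorem 10.* Now keep the gaps $\Delta_{ij}^*$. Since $\Delta_{ij}^*\le2\max\{\Delta_i^*,\Delta_{ij}\}\le1$, we have $W_i\le400g_i$ and $K^2\le\sum_ig_i$. Moreover $5KW_i\le500T_*\le T_*^3$. So the additive term of Theorem 10 is at most $6001\,A^{(1)}_\delta$.
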